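# From Duplicate-Free Process Trees to LTL$_f$ Specifications by Excluding Finitely Many Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every safe and sound Workflow net can be rewritten as a Declare specification over its transitions. Event logs, however, record activities, and silent transitions do not appear in them. We ask when an exact specification over the activities exists. We study duplicate-free process trees: models built from sequence, choice, concurrency and loops, with arbitrary silent steps and with each activity used once. We obtain three results.
(1) The trees that have an equivalent LTL$_f$ specification are characterized by finitely many forbidden minors, and can therefore be recognized in linear time. The same holds for every class of regular languages defined by restricting the simple groups that divide the syntactic monoid. The proof is non-constructive: it does not list the forbidden minors.
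(2) These trees encode every regular language, so no finite repertoire of regular templates or modalities expresses them all.
(3) For safe and sound free-choice Workflow nets with silent transitions and distinct activity labels, LTL$_f$-definability is coNP-hard.

**Keywords:** Process modeling, Process trees, Silent transitions, Linear Temporal Logic on finite traces, Forbidden minors

## 1 Introduction

A process can be described imperatively, by a model that generates its runs, or declaratively, by rules that its runs obey. Translating a model into rules lets an analyst explain a deviation by naming the rule it breaks. Barbaro, Varricchione, Montali and Di Ciccio [1] gave an exact translation for safe and sound Workflow nets, using three Declare templates. They deduced that the runs of such a net form a language definable in Linear Temporal Logic on finite traces (LTL$_f$).

Their rules speak about transitions, and they leave activity labels to future work. The distinction matters because discovered models use silent transitions to skip, fork and repeat. This applies in particular to the duplicate-free process trees of the Inductive Miner [12], which supplies the real-world performance testbed of [1]. A rule about a silent transition cannot be evaluated directly on a log. One would like to know when the *observable* behavior of a model has an exact declarative specification.

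We show that hiding the silent steps changes the situation completely. A tree with four activities can count modulo 2, which LTL$_f$ cannot do. Larger trees simulate arbitrary finite automata, so adding finitely many regular templates does not help.

Our main result is that the boundary of definability nevertheless has a finite description. After a simple normalization, a duplicate-free process tree is LTL$_f$-definable if and only if it has none of finitely many fixed trees as a minor. Definability is thus decidable in time linear in the size of the tree. By comparison, the problem is PSPACE-complete for deterministic automata [5], and the automaton of a tree can be exponentially larger than the tree. As with the graph minor theorem [15], our argument proves that the finite list, and hence the algorithm, exists. It does not produce the list.

Section 2 collects the background. Section 3 presents the decision procedure and proves the main theorem. Section 4 establishes the expressive power of the trees and the hardness of the problem for free-choice nets. Section 5 reviews related work, and Section 6 lists open questions.

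## 2 Background

### 2.1 Process trees

**Definition 1 (Process tree).** A *process tree* is a finite ordered binary tree. Each leaf carries an activity or the silent symbol $\tau$, and each inner node carries one of the operators $\to,\times,\wedge,\circlearrowleft$. Its language is given by $L(a)=\{a\}$, $L(\tau)=\{\varepsilon\}$ and

- $L({\to}(A,B))=L(A)L(B)$;
- $L(\times(A,B))=L(A)\cup L(B)$;
- $L(\wedge(A,B))$ is the set of all shuffles of a word of $L(A)$ with a word of $L(B)$;
- $L({\circlearrowleft}(A,B))=L(A)\,(L(B)L(A))^*$.

The tree is *duplicate-free* if no activity labels two leaves.

All process trees in this paper are duplicate-free. Operators with more children reduce to binary ones with linear overhead. Process trees correspond to block-structured Workflow nets, which are safe, sound and free-choice; see [12].

For a node $v$, we write $L(v)$ for the language of its subtree and $\Sigma_v$ for the activities in that subtree. Note that $L(v)\neq\emptyset$. We abbreviate ${\to}(A,B)$ by $AB$, $\wedge(A,B)$ by $A\parallel B$, ${\circlearrowleft}(A,\tau)$ by $A^+$, $\times(A,\tau)$ by $A^?$, and $(A^+)^?$ by $A^*$.

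**Definition 2 (Parse).** A *parse* of a word $w$ in a tree $T$ is a finite tree of *instances* of nodes of $T$, each of which *owns* a set of positions of $w$. Its root is an instance of the root of $T$ and owns all positions. An instance of a leaf $a$ owns one position, which carries $a$. An instance of $\tau$ owns none. Any other instance owns the disjoint union of the positions of its children, which are as follows:

- for $\times$, one instance of one of the two child nodes;
- for $\wedge$ and $\to$, one instance of each child node;
- for $\circlearrowleft$, an alternating sequence of instances of the two child nodes, beginning and ending with the left one.

For $\to$ and $\circlearrowleft$, the positions of earlier children precede those of later children.

Clearly, $w\in L(T)$ iff $w$ has a parse. A *separator* of $v$ is an activity outside $\Sigma_v$ whose lowest common ancestor with $v$ is not a $\wedge$-node.

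**Observation 1.** *In every parse and for every node $v$:*

*(i) Each position carrying a letter of $\Sigma_v$ is owned by exactly one $v$-instance, and distinct $v$-instances do not interleave.*

*(ii) No separator of $v$ occurs between two positions of the same $v$-instance.*

For (i), use duplicate-freeness and the fact that two distinct $v$-instances descend from distinct children of one loop instance. For (ii), let $r$ be the lowest common ancestor of $v$ and the separator. By (i), all three positions would belong to one $r$-instance, whose children do not interleave.

### 2.2 LTL$_f$ and groups

A language is *LTL$_f$-definable* if some LTL$_f$ formula [7] is satisfied by exactly its non-empty words. Declare specifications are particular LTL$_f$ formulae.

A group *divides* a monoid if it is a homomorphic image of a subsemigroup. For a regular language $L$, let $\mathrm{Gr}(L)$ be the set of finite simple groups, up to isomorphism, that divide its syntactic monoid. The cyclic groups $\mathbb Z_k$ of prime order count as simple. We write $\mathrm{Gr}(T)$ for $\mathrm{Gr}(L(T))$.

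**Fact 1** (Schützenberger, McNaughton–Papert, Kamp; see [7, 17]). *A regular language $L$ is LTL$_f$-definable iff it is star-free, iff $\mathrm{Gr}(L)=\emptyset$.*

A *sequential function* is computed by a deterministic finite automaton that scans its input from left to right, or from right to left. It replaces each letter by a word that depends on the letter and the current state.

**Fact 2** (Wreath product principle and primality of simple groups [8, 11]). *Let $L$ be regular and let $f$ be sequential. Every group in $\mathrm{Gr}(f^{-1}(L))$ belongs to $\mathrm{Gr}(L)$ or divides the transition monoid of the automaton of $f$. Moreover, for any morphism $h$ and words $x,x'$,*
$$\mathrm{Gr}(\{w : x\,h(w)\,x'\in L\})\subseteq \mathrm{Gr}(L).$$

We call a function *aperiodic* if it is a composition of sequential functions whose transition monoids have no non-trivial group divisor. An example is a function that keeps one bit of memory, which each letter sets, clears or leaves unchanged.

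**Example 1.** Let $C=\big(y\parallel(a^+\parallel b^+\parallel c^+)^?\big)^+$. Each round of the outer loop contains exactly one $y$, and either all or none of $a,b,c$. Consider
$$w_n=y\,(ab\,y\,bc\,y\,ca\,y)^n .$$
The rounds of $w_n$ are forced to be $y,\ abybc,\ y,\ cayab,\ y,\ bcyca,\dots$ The $3n$ two-letter blocks are consumed in pairs, so $w_n\in L(C)$ iff $n$ is even. By Facts 1 and 2, $C$ is not LTL$_f$-definable.

## 3 Deciding the existence of LTL$_f$ specifications

We assign to each node one of finitely many types, and use the types to say which parts of a tree may be cut out. We then show that these cuts never create groups, and that every set of trees has a finite basis with respect to them.

### 3.1 Types, minors and the algorithm

**Definition 3 (Nodes).** A node $v$ is *nullable* if $\varepsilon\in L(v)$. It is *closed* if it is a loop with a nullable right child; in that case $L(v)L(v)\subseteq L(v)$. The *anchored* nodes are, inductively:

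- the activity leaves;
- the $\wedge$-nodes with an anchored child;
- the $\times$-nodes with two anchored children;
- the $\to$-nodes with an anchored child or with no nullable child;
- the loops with an anchored left child and a non-nullable right child.

**Definition 4 (Edges).** Let $r$ be a node with a child $v$. We call the other child $s$ the *sibling* of the edge $(r,v)$. The edge is

- *blocked* if $s$ is not nullable and either $r$ is a $\to$-node or $v$ is the right child of a loop, and *open* otherwise;
- a *restart* if $r$ is a loop and $s$ is nullable;
- a *fork* if $r$ is a $\wedge$-node and $s$ is not nullable, and an *anchored fork* if moreover $s$ is anchored.

A node is *delimited* if no downward path of open edges that begins with a restart ends in it.

Restarts are open, and the lower end of a blocked edge is delimited.

A tree is *normal* if every restart has a closed endpoint. To normalize a tree, replace ${\circlearrowleft}(A,B)$ by ${\circlearrowleft}(A,B^+)$ wherever $A$ is nullable and $B$ is not. This preserves the language and takes linear time.

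**Definition 5 (Type).** The *type* $\lambda(v)$ of a node $v$ records:

- its operator or, for a leaf, whether it is silent;
- whether it is nullable, closed, anchored and delimited;
- the number of forks on the path from the root to $v$, modulo 4;
- the number of anchored forks on that path, modulo 5.

A type has *rank* 3 if it is delimited, otherwise rank 2 if it is anchored, otherwise rank 1 if it is closed, and otherwise rank 0. We fix a linear order on types in which higher ranks are larger.

**Definition 6 (Shortcut and minor).** For trees labeled by types, write $t\rightsquigarrow t'$ if $t'$ is a subtree of $t$, possibly $t$ itself, their roots have the same type, and no node on the path between the two roots has a larger type. A *shortcut* replaces a subtree $t$ by such a $t'$.

We call $s$ a *minor* of $t$, written $s\sqsubseteq t$, if the following recursive condition holds. The roots of $s$ and $t$ have the same type, and there is a $t'$ with $t\rightsquigarrow t'$ such that the left and right subtrees of $s$, if any, are minors of the left and right subtrees of $t'$, respectively.

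**Observation 2.** *A shortcut in a normal process tree preserves normality and the types of all remaining nodes. Hence, if $S\sqsubseteq T$ for normal process trees, then $S$ is obtained from $T$ by shortcuts and a renaming of activities.*

Indeed, being nullable, closed or anchored is computed bottom-up from the same attributes of the children. The other attributes are computed top-down from those of the parent and the kind of the edge. The two ends of a shortcut agree on all of them.

**Theorem 1.** *For every set $\mathcal G$ of finite simple groups there is a finite set $\mathcal O_{\mathcal G}$ of trees such that, for every normal duplicate-free process tree $T$,*
$$\mathrm{Gr}(T)\subseteq\mathcal G\iff\text{no member of }\mathcal O_{\mathcal G}\text{ is a minor of }T.$$

The theorem yields the following procedure, in which $\mathcal O_{\mathcal G}$ is a fixed table.

> **Algorithm 1.** *Input:* a duplicate-free process tree $T$. *Output:* whether $\mathrm{Gr}(T)\subseteq\mathcal G$.
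>
> 1. Normalize $T$.
> 2. Compute the types in one bottom-up pass and one top-down pass.
> 3. Accept iff $O\not\sqsubseteq T$ for every $O\in\mathcal O_{\mathcal G}$.

The rest of this section proves Theorem 1 and analyzes the algorithm.

### 3.2 What the types guarantee

A *$v$-segment* of a word is a maximal non-empty set of $\Sigma_v$-positions with no separator of $v$ between any two of them.

**Lemma 1.** *If $v$ is delimited, then in every parse the non-empty $v$-instances are exactly the $v$-segments.*

*Proof.* By Observation 1, it suffices to find a separator between any two non-empty $v$-instances $I<I'$. They descend from distinct children $J,J'$ of one instance of a loop $\ell$. Both $J$ and $J'$ are instances of the same child $c$ of $\ell$.

If $(\ell,c)$ is not a restart, its sibling is not nullable. An instance of that sibling lies between $J$ and $J'$ and supplies a separator.

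Otherwise, since $v$ is delimited, the path from $c$ to $v$ has a blocked edge, with upper end $r$ and non-nullable sibling $s$. The instances $I$ and $I'$ lie in different $r$-instances. As the edge is blocked, the first of these has an $s$-instance after $I$, or the second has one before $I'$. This $s$-instance supplies a separator. ∎

**Lemma 2.** *(i) If $v$ is not anchored, there is a word $g$ with $g^m\in L(v)$ for all $m\ge1$.*

*(ii) If $v$ is anchored, there is an aperiodic function that marks some $\Sigma_v$-positions of a word, depending only on the projection of the word to $\Sigma_v$, with the following property. For every factorization $u_1\cdots u_m$ of this projection into words of $L(v)$, each $u_i$ contains exactly one mark. In particular, $v$ is not nullable.*

*Proof.* We use induction on the subtree, and call the children $A$ and $B$.

(i) For $\tau$, take $g=\varepsilon$. For $\wedge$, concatenate the words of the two children. For $\times$, take the word of a child that is not anchored. For $\to$, one child is nullable, and we take the word of the other. For a loop, take the word of $A$ if $A$ is not anchored. Otherwise $B$ is nullable, and any word of $L(A)$ will do.

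(ii) For an activity, mark all its occurrences. For $\wedge$ or $\to$ with an anchored child, use the marks of that child. For $\times$, use the marks of both children. For $\to$ with no nullable child, mark each $\Sigma_B$-position whose predecessor in the projection carries a letter of $\Sigma_A$.

For a loop, keep a mark of $A$ iff no letter of $\Sigma_B$ has occurred since the previous mark of $A$, or since the start. As $B$ is not nullable, this keeps exactly the first mark of each $u_i$. Each of these steps needs at most one bit that is set and cleared. ∎

**Lemma 3.** *Let all edges on the path from $p$ down to $q$ be open, and let $(r,v)$ be one of them.*

*(i) Choose a word of $L(q)$ and, for each fork on the path, a word of its sibling's language. Every shuffle of these words is in $L(p)$.*

*(ii) Consider a parse of a word whose $\Sigma_p$-letters all belong to $q$ or to siblings of forks on the path. Every non-empty $r$-instance has at least one child $v$-instance. It has exactly one unless $(r,v)$ is a restart.*

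*(iii) If $r$ is anchored and $(r,v)$ is not an anchored fork, then $v$ is anchored and $(r,v)$ is not a restart.*

*Proof.* (i) Along an open edge that is not a fork, the language of the child is contained in that of the parent. Along a fork, apply the definition of $\wedge$.

(ii) The claim is immediate for $\wedge$ and $\to$. For $\times$ and $\circlearrowleft$, all instances of the sibling are empty, so a $v$-instance must be present. Two $v$-instances require a loop and a sibling instance between them. The sibling is then nullable.

(iii) The cases $\wedge$ and $\times$ follow from Definition 3. If $r$ is a $\to$-node, the sibling is nullable and hence not anchored, so $v$ is anchored. If $r$ is a loop, neither child is nullable. The open edge then leads to the anchored left child and is not a restart. ∎

### 3.3 Shortcuts do not create groups

A shortcut from a node $p$ to a descendant $q$ deletes concurrent branches that had to be executed. To simulate the smaller tree in the larger one, we must insert words for these branches without knowing the parse. The difficulty is that the enlarged word may have unintended parses, in which a $p$-instance contains several $q$-instances or none.

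We control these parses by varying the order of the inserted words with a counter. A counter introduces a group of its own. However, the construction works both modulo 2 and modulo 3, and comparing the two eliminates that group.

**Theorem 2.** *If $T'$ results from a normal duplicate-free process tree $T$ by a shortcut, then $\mathrm{Gr}(T')\subseteq\mathrm{Gr}(T)$.*

*Proof.* Let the shortcut replace the subtree at $p$ by the subtree at a proper descendant $q$. "The path" means the path from $p$ to $q$. For each $k\in\{2,3\}$ we construct a function $f$, composed of aperiodic functions and at most one sequential function that counts modulo $k$, such that
$$w\in L(T')\iff f(w)\in L(T)\tag{1}$$
for all words $w$ over the activities of $T'$. Fact 2 then gives $\mathrm{Gr}(T')\subseteq\mathrm{Gr}(T)\cup\{\mathbb Z_k\}$. Intersecting the inclusions for $k=2$ and $k=3$ proves the theorem.

The function $f$ replaces each $\Sigma_q$-position by a *packet*: a contiguous word consisting of the original letter and, possibly, *inserted* letters from $\Sigma_p\setminus\Sigma_q$. All other positions are unchanged. For (1), it suffices to establish two conditions.

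- **(A)** In a parse of $w$ in $T'$, the packets of each non-empty $q$-instance spell a word of $L(p)$.
- **(B)** In a parse of $f(w)$ in $T$, the $\Sigma_q$-projection of each $p$-instance is in $L(q)$.

Given (A), we replace each $q$-instance by a $p$-instance and obtain a parse of $f(w)$. Empty instances can be replaced too, since $p$ is nullable iff $q$ is. Given (B), we erase the inserted letters and replace each $p$-instance by a $q$-instance, obtaining a parse of $w$. In the last case below, we first delete the instances that violate (B).

**Case 1: $p$ and $q$ have rank 3.** By induction along the path, there are words $x,x'$ over $\Sigma_p\setminus\Sigma_q$ with $x\,L(q)\,x'\subseteq L(p)$. Consider the $q$-segments of $w$ with respect to $T'$. The function $f$ inserts $x$ immediately before the first position of each segment and $x'$ immediately after the last. One pass in each direction finds these positions, so $f$ is aperiodic.

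Condition (A) follows from Lemma 1 applied to $q$ in $T'$.

For (B), note that the separators of $p$ in $T$ are those of $q$ in $T'$. Each $p$-segment of $f(w)$ therefore spells $xux'$, where $u$ is spelled by a $q$-segment of $w$. No letter is inserted inside that segment, so it is also a $q$-segment of $f(w)$ with respect to $T$. Lemma 1, applied to both $p$ and $q$ in $T$, gives (B) for the non-empty $p$-instances. If there is an empty one, then $q$ is nullable, and (B) holds for it too.

In the remaining cases no node of the path is delimited, so all its edges are open.

**Case 2: $p$ and $q$ have rank 2.** Mark $w$ by Lemma 2(ii) for $q$, and let $\sigma_1<\dots<\sigma_m$ be the marked positions. For each fork on the path, fix a word of its sibling's language. The packet of each $\sigma_t$ will contain each of these words exactly once, and nothing is inserted elsewhere. Thus (A) follows from Lemmas 2(ii) and 3(i).

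In a parse of $f(w)$, every $q$-instance owns exactly one $\sigma_t$. For (B), it therefore suffices to show that every $p$-instance owns exactly one $\sigma_t$.

If the path has no anchored fork, arrange the packets arbitrarily. By Lemma 3(ii) and (iii), each $p$-instance contains exactly one $q$-instance.

Otherwise the path has at least five anchored forks, because $\lambda(p)=\lambda(q)$. Let the words of the first five, from the top down, be
$$z,\ \ell_0,\ \ell_1,\ \ell_2,\ d.$$
For $c\in\{0,1,2\}$, let $G_c$ be the concatenation of the words of all forks on the path other than those of $z$, $\ell_c$ and $d$. With $c(t)=t\bmod k$, the packet of $\sigma_t$ is
$$\ell_{c(t)}\ \ \sigma_t\ \ G_{c(t)}\ \ z\ \ d .$$

Fix a parse of $f(w)$, and apply Lemma 2(ii) to the siblings of these five forks. For each of them, every inserted copy of its word contains exactly one of its marks, and so does each of its instances. Let $z_t$ and $d_t$ be the marks in the $t$-th copies of $z$ and $d$.

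By Lemma 3(ii) and (iii), each $p$-instance contains exactly one instance of the upper end of the first anchored fork, and hence exactly one $z_t$. The $p$-instances are therefore $P_1<\dots<P_m$, with $z_t\in P_t$. We show by induction on $t$ that

> $P_t$ owns $\sigma_t$ and $d_t$, and does not own $\sigma_{t+1}$.

By the induction hypothesis, no earlier instance owns $\sigma_t$. Since $\sigma_t$ precedes $z_t$, it belongs to $P_t$. Let $D$ be the instance of the upper end of the fork of $d$ that owns $\sigma_t$. It lies within $P_t$ and owns some $d_j$. Now $P_t$ cannot own $d_j$ for $j<t$, by the induction hypothesis. Nor can it for $j>t$, since $d_j$ follows $z_j\in P_j$. Hence $D$ owns $d_t$.

Suppose that $P_t$ also owns $\sigma_{t+1}$. By the same argument, the instance of the same node that owns $\sigma_{t+1}$ owns $d_t$, so it equals $D$. The fork of $\ell_{c(t+1)}$ lies above that of $d$, so a single instance $E$ of its upper end owns both $\sigma_t$ and $\sigma_{t+1}$.

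Two complete copies of $\ell_{c(t+1)}$ lie between these positions. One is in $G_{c(t)}$, because $c(t)\ne c(t+1)$, and the other begins the packet of $\sigma_{t+1}$. By Observation 1(i), $E$ owns both copies. Its only instance of the sibling then owns two marks, a contradiction. This completes the induction and proves (B).

**Case 3: $p$ and $q$ have rank at most 1.** No node of the path is anchored, so no fork on it is anchored. Let $n$ be the number of forks on the path. Since $\lambda(p)=\lambda(q)$, either $n=0$ or $n\geq4$. Lemma 2(i) provides words $g_0,\dots,g_{n-1}$ for their siblings, listed from the top down. These words are non-empty.

If $n=0$, let $f$ be the identity. Otherwise, let $H_c$ be the concatenation of the $g_i$ with $i\notin\{c,n-1\}$. The packet of the $t$-th $\Sigma_q$-position $\sigma$ of $w$ is
$$g_{n-1}\ \ g_c\ \ \sigma\ \ H_c\ \ g_{n-1},\qquad c=t\bmod k .$$
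We call the two copies of $g_{n-1}$ its *guards*. A non-empty $q$-instance receives a positive power of each $g_i$, so (A) follows from Lemma 3(i).

Fix a parse of $f(w)$. Call a $p$-instance *idle* if it owns no $\Sigma_q$-position. Instances that are not idle satisfy (B). Indeed, if the path has no restart, each of them contains exactly one $q$-instance, by Lemma 3(ii). If the path has a restart, it has a closed node by normality. Then $q$ has rank 1, so $L(q)$ is closed under concatenation.

If $q$ is nullable, idle instances satisfy (B) too. Assume that it is not. Then $p$ is not nullable, so idle instances are non-empty and consist of inserted letters. For $n=0$ there are none. For $n\ge4$, we show how to delete them.

*An idle instance owns no position of a guard.* The word $g_{n-1}$ belongs to the lowest fork. A $p$-instance that owns one of its letters therefore owns a letter from the sibling of every fork on the path. By Observation 1(i), an idle instance lies between two consecutive $\Sigma_q$-positions, or before the first, or after the last. Consecutive $\Sigma_q$-positions have different values of $c$. So after a position with value $c$, no letter of the sibling of fork $c$ occurs until the next $\Sigma_q$-position or the end of the word. Before the first $\Sigma_q$-position, only two of the $n$ siblings contribute letters. In every case a required letter is missing.

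*Deleting idle instances.* Consider the maximal instances $J$ of the parse that are, or contain, an idle $p$-instance and that own only inserted positions. Let $J$ be one of them. It is a non-empty instance of a node $r$ with $\Sigma_p\subseteq\Sigma_r$. Every $p$-instance within $J$ is idle, so $J$ owns no position of a guard. By Observation 1(i), $J$ is therefore a contiguous factor strictly inside one packet. In particular, $J$ is not the root.

By maximality, the parent instance $K$ of $J$ owns an original position. Fix one such position $o_K$ for each $K$. Consider the position adjacent to $J$ on the side facing $o_K$. It lies in the same packet as $J$, so its letter is in $\Sigma_r$. It equals $o_K$ or lies between $J$ and $o_K$, so $K$ owns it. It thus belongs to a second $r$-instance among the children of $K$.

It follows that $K$ is a loop instance. Moreover, the child of $K$ next to $J$ on that side lies between two adjacent positions, so it is empty. Delete both $J$ and this empty neighbor.

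The deleted pairs are disjoint: a neighbor chosen from both sides would have to own $o_K$, but it is empty. Deleting disjoint adjacent pairs from the children of a loop instance leaves an alternating sequence that begins and ends with the left child. No original position is lost, and all remaining $p$-instances satisfy (B). Erasing the remaining inserted letters as before gives a parse of $w$ in $T'$. ∎

### 3.4 Finitely many minors suffice

An infinite sequence $t_1,t_2,\dots$ is *bad* if there are no $i<j$ with $t_i\sqsubseteq t_j$. The next lemma is a variant of Friedman's gap theorem [19]. We prove it by Nash-Williams' method of minimal bad sequences [13].

**Lemma 4.** *There is no bad sequence of trees labeled by types.*

*Proof.* Call a set of trees *good* if it admits no bad sequence. The union of two good sets is good. By Ramsey's theorem, every infinite sequence in a good set has an infinite subsequence in which each tree is a minor of all later ones.

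Number the types $1,\dots,N$ in increasing order. For a set $X$ of trees, let $F_n(X)$ be the least superset of $X$ that contains every tree whose root has type at most $n$ and whose immediate subtrees, if any, lie in $F_n(X)$. We prove by induction on $n$:

> If $X$ is good and all its trees have root types above $n$, then $F_n(X)$ is good.

The lemma is the case $n=N$, $X=\emptyset$. The case $n=0$ is trivial.

Let $n\geq1$, and let $Y$ consist of the trees of $F_n(X)$ with root type $n$. Since $F_n(X)\subseteq F_{n-1}(X\cup Y)$, it suffices to show that $Y$ is good. Suppose that it is not. Choose a bad sequence $t_1,t_2,\dots$ in $Y$ in which each $t_i$ has the least size possible given its predecessors. Let $Z\subseteq Y$ be the set of all $s$ such that, for some $i$, $s$ is a proper subtree of $t_i$ with $t_i\rightsquigarrow s$.

The set $Z$ is good. Otherwise, take a bad sequence $s_1,s_2,\dots$ in $Z$, with $s_j$ coming from $t_{i(j)}$. After dropping a prefix, we may assume that $i(1)$ is the least of the indices $i(j)$. Since $\rightsquigarrow$ is transitive, $t_a\sqsubseteq s_j$ implies $t_a\sqsubseteq t_{i(j)}$. Hence
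$$t_1,\dots,t_{i(1)-1},s_1,s_2,\dots$$
is bad, which contradicts the choice of $t_{i(1)}$.

Now descend from a child of the root of $t_i$, stopping at the first nodes of type at least $n$. The subtrees found there lie in $X\cup Z$. So the immediate subtrees of every $t_i$ belong to $F_{n-1}(X\cup Z)$, which is good by induction. Pass to a subsequence in which each left subtree is a minor of all later left subtrees. In it, find $i<j$ whose right subtrees are related in the same way. Then $t_i\sqsubseteq t_j$, a contradiction. If type $n$ is that of a leaf, already $t_1\sqsubseteq t_2$. ∎

*Proof of Theorem 1.* Let $\mathcal N$ be the set of normal trees $T$ with $\mathrm{Gr}(T)\not\subseteq\mathcal G$. As long as possible, choose a tree in $\mathcal N$ that has no previously chosen tree as a minor. By Lemma 4, this process stops. Let $\mathcal O_{\mathcal G}$ be the finite set of chosen trees.

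Every tree in $\mathcal N$ has a minor in $\mathcal O_{\mathcal G}$. Conversely, suppose that $O\sqsubseteq T$ with $O\in\mathcal O_{\mathcal G}$. Observation 2 and Theorem 2 give $\mathrm{Gr}(O)\subseteq\mathrm{Gr}(T)$, so $T\in\mathcal N$. ∎

**Space and time complexity.** The first two steps of Algorithm 1 are linear. For the third, fix $O\in\mathcal O_{\mathcal G}$. For nodes $u$ of $O$ and $v$ of $T$, let $E(u,v)$ hold iff $\lambda(v)\le\lambda(u)$ and at least one of the following is true:

- $E(u,v')$ holds for some child $v'$ of $v$;
- $\lambda(v)=\lambda(u)$, and each pair $u',v'$ of corresponding children satisfies $\lambda(u')=\lambda(v')$ and $E(u',v')$.

By Definition 6, the subtree at $u$ is a minor of the subtree at $v$ iff $\lambda(u)=\lambda(v)$ and $E(u,v)$. The table $E$ has $|O|\cdot|T|$ entries, each computed bottom-up in constant time. Since $\mathcal O_{\mathcal G}$ is fixed, Algorithm 1 runs in linear time and space.

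**Corollary 1.** *There exists a linear-time algorithm that decides whether a duplicate-free process tree is LTL$_f$-definable. More generally, for each fixed set $\mathcal G$ of finite simple groups, there exists one that decides whether $\mathrm{Gr}(T)\subseteq\mathcal G$ for such trees $T$.*

The first statement is the case $\mathcal G=\emptyset$, by Fact 1. Taking for $\mathcal G$ all groups of prime order gives the solvable regular languages, which are those definable in temporal logic with modular counting operators [2]. The corollary does not even require membership in $\mathcal G$ to be decidable.

## 4 Expressiveness and limits

We now show that Theorem 1 is not explained by a lack of expressive power, since every finite simple group occurs in some tree. We then show that tractability does not extend to free-choice nets unless P = NP.

### 4.1 No finite repertoire suffices

Let $[n]=\{1,\dots,n\}$, let $\kappa$ range over $\{0,1\}\times[n]\times[n]$, and define
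$$B_n=y\ \parallel\ (\mathsf{s}\,\mathsf{t})^*\ \parallel\ \mathop{\big\Vert}_{\kappa}\,\big(a_\kappa^+\parallel b_\kappa^?\big)^+,\qquad U_n=B_n^+ .$$
The tree $U_n$ is duplicate-free and has size $O(n^2)$.

**Theorem 3.** *For every nondeterministic finite automaton $\mathcal A$ with $n$ states and one initial state, there are a morphism $h$ and words $x,x'$ such that*
$$w\in L(\mathcal A)\iff x\,h(w)\,x'\in L(U_n).$$
*In particular, every finite simple group belongs to $\mathrm{Gr}(U_n)$ for some $n$.*

*Proof.* The language of $(a^+\parallel b^?)^+$ contains every word with at least one $a$ and at most one $b$. It also contains every word $a^ib\,a^jb\,a^l$ with $j\geq1$, with the single exception of $bab$. We use this exception to forbid individual transitions.

For $\beta\in\{0,1\}$, we build a word
$$Y_\beta=S_\beta^0\ \mathsf{ts}\ S_\beta^1\ \mathsf{ts}\cdots\mathsf{ts}\ S_\beta^n .$$
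Its $i$-th *gate* is the point in the middle of the $i$-th factor $\mathsf{ts}$. The words $S_\beta^i$ are filled as follows, in any internal order. For each $\kappa=(\beta,i,j)$:

- put $a_\kappa$ in $S_\beta^{i-1}$ and $b_\kappa$ in $S_\beta^{i}$;
- put $b_\kappa$ in $S_{1-\beta}^{j-1}$ and $a_\kappa$ in $S_{1-\beta}^{j}$.

For $R\subseteq[n]^2$, let $M_\beta(R)$ consist of one $y$, one copy of every $a_\kappa$, and a second copy of $a_{(\beta,i,j)}$ for each $(i,j)\in R$.

Consider the factor of $Y_\beta M_\beta(R)Y_{1-\beta}$ from gate $i$ of $Y_\beta$ to gate $j$ of $Y_{1-\beta}$. We claim that it lies in $L(B_n)$ iff $(i,j)\in R$. It has one $y$, and its projection to $\{\mathsf s,\mathsf t\}$ is in $(\mathsf{st})^*$. Its projection to $\{a_\kappa,b_\kappa\}$, with subscripts omitted, is as follows.

- For $\kappa=(\beta,i',j')$, it is a suffix of $ab$, followed by $a$ or $aa$, followed by a prefix of $ba$. This equals $bab$ iff $(i',j')=(i,j)$ and $(i,j)\notin R$.
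- For $\kappa=(1-\beta,i',j')$, it is a suffix of $ba$, followed by $a$, followed by a prefix of $ab$. This never equals $bab$.

The claim follows.

Let $\mathcal A$ have state set $[n]$, initial state 1, accepting set $F$, and transition relation $\delta_\sigma$ for each letter $\sigma$. Set
$$h(\sigma)=M_0(\delta_\sigma)\,Y_1\,M_1(\mathrm{id})\,Y_0 .$$
Let $x$ be the part of $Y_0$ after its first gate. Let $x'$ be $M_0(F\times\{1\})$ followed by the part of $Y_1$ before its first gate.

In a factorization of $x\,h(w)\,x'$ into words of $L(B_n)$, the branch $(\mathsf{st})^*$ forces every boundary to be a gate. The branch $y$ forces consecutive boundaries to lie in consecutive words $Y_\beta$. By the claim, such factorizations correspond exactly to the accepting runs of $\mathcal A$ on $w$.

Finally, a finite group is the syntactic monoid of the language of words over its elements whose product is the identity. The last statement thus follows from Fact 2. ∎

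Call a temporal modality *regular* if a finite automaton decides its truth at a position from the truth values of its arguments along the trace, with that position highlighted. The Boolean connectives, the future and past operators of LTL$_f$, and all Declare templates are regular.

**Corollary 2.** *For every finite set of regular modalities, some duplicate-free process tree has no equivalent formula built from them over its activities, even with arbitrary nesting.*

*Proof.* The truth values of a regular modality can be computed at all positions by two sequential functions. A right-to-left pass records the state transformation induced by each suffix, and a left-to-right pass combines it with the current state. The transition monoids of these passes depend only on the modality.

Evaluate the subformulae of a formula in turn. By Fact 2, the groups of the language it defines belong to a finite set that depends only on the modalities. There are infinitely many finite simple groups, so Theorem 3 provides a tree with a group outside this set. ∎

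### 4.2 Beyond block structure

We use the usual notions of safe and sound Workflow net [1]. A net is *free-choice* if any two transitions share all or none of their input places. Its *observable language* consists of the label sequences of its runs, with silent transitions erased.

**Theorem 4.** *It is coNP-hard to decide whether the observable language of a safe and sound free-choice Workflow net, with silent transitions and pairwise distinct activity labels, is LTL$_f$-definable.*

*Proof.* We reduce from the tautology problem. Let $\varphi$ be a formula in disjunctive normal form, with consistent terms, over variables $x_1,\dots,x_n$, where $n\geq1$. We use $n+3$ threads, each with its own final place.

The thread of $x_i$ has entry places *true*, *false* and *free*. Silent transitions lead from *free* to each of the other two. From *true* and *false*, transitions labeled $x_i$ and $\bar x_i$, respectively, lead to the final place.

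For each $\alpha\in\{a,b,c\}$, the thread of $\alpha$ has places *must* and *may*. A transition labeled $\alpha$ leads from *must* to *may*. Silent transitions lead from *may* to *must* and from *may* to the final place.

The source leads silently to a choice place. From there, alternative silent transitions put one token in each thread:

- For each term of $\varphi$, one transition enters the variable threads as the term prescribes, using *free* for absent variables. It enters the other three threads at *may*.
- Two further transitions enter all variable threads at *free*. One enters the other three threads at *must*, and the other enters them at their final places.

A silent join consumes the tokens in all final places. A silent choice then leads back to the choice place or on to the sink. Each thread carries one token per round and can always finish, and every transition can fire. So the net is safe and sound. It is also free-choice, has distinct labels and has polynomial size.

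Let $A$ be the set of words that contain exactly one literal of each variable and nothing else. If $\varphi$ is a tautology, the observable language consists of all words whose projection to the literals is in $A^+$. The language $A^*$ is accepted by an automaton that stores the variables seen in the current round, with an additional rejecting sink. If $w^m$, with $m\ge1$, leads from a state other than the sink back to itself, then all variables occur equally often in $w$. Hence $w$ already leads back to that state. The automaton is thus counter-free, so $A^*$ and $A^+$ are star-free. By Facts 1 and 2, the observable language is LTL$_f$-definable.

Otherwise, let $Y\in A$ spell a falsifying assignment, and consider
$$Y\,(ab\,Y\,bc\,Y\,ca\,Y)^m .$$
Each round must contain exactly one complete copy of $Y$. As $Y$ satisfies no term, the round contains all or none of $a,b,c$. As in Example 1, the word is accepted iff $m$ is even, so the language is not LTL$_f$-definable. ∎

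## 5 Related work

The closest work is that of Barbaro et al. [1], whose translation covers all safe and sound Workflow nets over the alphabet of transitions. Our results are compatible with theirs. They show that neither star-freeness nor the sufficiency of a finite repertoire survives the hiding of silent transitions. Earlier approaches extract constraints from imperative models without a general guarantee of equivalence [3, 16]. The opposite direction is treated in [14].

Schwanen, Pakusa and van der Aalst [18] report that alignments can be computed in polynomial time for process trees with unique labels, whereas the problem is NP-complete for general process trees. That problem concerns a single trace, while ours concerns the whole language.

The algebraic view of temporal logic that we use is classical [8, 11, 17], and Baziramwabo, McKenzie and Thérien extended it to modular and group operators [2]. Beauquier and Rabinovich [4] proved that no finite set of modalities captures monadic second-order logic over the natural numbers. Corollary 2 finds the same phenomenon already among duplicate-free process trees.

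Lemma 4 adapts known ideas. Friedman's gap condition [19] has been combined with finite labelings of decomposition trees by Daligault, Rao and Thomassé [6]. A related priority embedding was studied by Haase, Schmitz and Schnoebelen [10]. Deriving algorithms non-constructively from finite obstruction sets follows Robertson and Seymour [15] and Fellows and Langston [9]. The new ingredient of Theorem 1 is Theorem 2, which shows that a suitably typed embedding of this kind respects the groups of the observable language.

## 6 Conclusion and future work

Duplicate-free process trees with silent steps encode all regular languages. Nevertheless, those with an exact LTL$_f$ specification over their activities are characterized by finitely many forbidden minors and can be recognized in linear time. For safe and sound free-choice nets with silent transitions and distinct labels, the same question is coNP-hard.

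Several questions remain open. Our proof gives no bound on the size of the forbidden minors, and the list $\mathcal O_\emptyset$ must be determined before Algorithm 1 can be implemented. For a definable tree, the classical constructions behind Fact 1 produce a formula, but we do not know whether one of polynomial size always exists. It would also be useful to decide definability within the standard Declare repertoire, and to determine the exact complexity of the problem for free-choice nets.
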